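\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\fit}{\operatorname{fit}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Group Projected Subspace Pursuit and Hard Thresholding:\\ A Short Proof of Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of He, Liu and Liu that Group Projected Subspace Pursuit (GPSP) recovers every block $k$-sparse signal once the block restricted isometry constant of order $2k$ is below a threshold of about $0.1188$. The proof consists of two comparisons. The expanded pool of candidates supports a hard thresholded gradient step, and the shrinking stage fits the data almost as well as any block $k$-sparse vector supported in that pool. There is no need to track which true blocks are selected or to estimate correlations between blocks. The argument covers the whole range of the original theorem, and it also yields the error bound for noisy observations with a smaller constant.
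\end{abstract}

\noindent\textbf{Keywords:} subspace pursuit, block sparsity, hard thresholding

\section{Introduction}

In many regression problems the features come in groups, and only a few groups are needed to explain the data. Given an observation $\by\in\mathbb{R}^N$ and a sampling matrix $\bA=[\bF_1,\dots,\bF_G]$ with blocks $\bF_g\in\mathbb{R}^{N\times M}$, one looks for these groups by solving
\begin{align}
\min_{\bc}\|\by-\bA\bc\|_2^2\quad\text{s.t.}\quad \bc\text{ has at most $k$ non-zero blocks.}\label{eq.problem}
\end{align}

Greedy methods for~\eqref{eq.problem} are usually analyzed through the restricted isometry constants $\delta_{M,s}$, where $s$ counts blocks. For $M=1$, Dai and Milenkovic~\cite{DM09} introduced subspace pursuit (SP), which alternately expands and shrinks a pool of candidates. Song et al.~\cite{SXL13} showed that it succeeds when $\delta_{1,3k}<0.4859$. For the block version (BSP), Kamali et al.~\cite{KSHT13} obtained the condition $\delta_{M,3k}<0.1672$. Group Projected Subspace Pursuit (GPSP), due to He et al.~\cite{HKL23}, has the same two stages, but it admits blocks by subspace projection and discards them by the size of their fitted responses. He, Liu and Liu~\cite[Theorem 1]{HLL24} proved that GPSP achieves exact recovery for $\delta_{M,2k}$ up to about $0.1188$. Their proof, the only one known to us, follows the scheme of~\cite{DM09}. It bounds the true coefficients missed after each stage and then converts these bounds into a comparison of residuals.

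Another line of work studies the objective in~\eqref{eq.problem} directly. Garg and Khandekar~\cite{GK09} bounded its value after one hard thresholded gradient step by a quadratic majorization, and Blumensath~\cite{Blu11} extended the argument to unions of subspaces of a Hilbert space. Jain et al.~\cite{JTD11,JTK14} followed the objective through the two stages of SP, under assumptions of order at least $3k$. We use the majorization argument, which we reprove, to build a sparse competitor inside the pool of GPSP. Section~\ref{sec.relations} details what is borrowed.

Our contributions are the following.
\begin{itemize}
\item A self-contained proof of the exact recovery theorem of~\cite{HLL24}, under a slightly weaker hypothesis. The expanding stage is handled by completing a square, and the shrinking stage by the Pythagorean theorem.
\item A proof, from the same inequality, of the noise bound of~\cite{HLL24}, with a constant that stays bounded as $\delta_{M,2k}\to0$.
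\end{itemize}

Section~\ref{sec.prelim} fixes the notation and records two elementary inequalities. Section~\ref{sec.main} states the main results and derives them from one estimate for each stage. Section~\ref{sec.relations} compares the argument with earlier ones, and Section~\ref{sec.conclusion} concludes. The two estimates are proved in the Appendix.

\section{Preliminary}\label{sec.prelim}

\subsection{Notations and definitions}

Fix $1\le k\le G$. A vector $\bv\in\mathbb{R}^{GM}$ has blocks $\bv_1,\dots,\bv_G\in\mathbb{R}^M$, so that $\bA\bv=\sum_g\bF_g\bv_g$. It is \emph{supported in} $T$ if $\bv_g=\mathbf{0}$ for all $g\notin T$, and \emph{block $s$-sparse} if it is supported in a set of at most $s$ indices. The matrix $\bP_g=\bF_g\bF_g^\dagger$ is the orthogonal projection onto the column space of $\bF_g$. We write $\fit(T)$ for the least squares solution on $T$: it minimizes $\|\by-\bA\bu\|_2$ over the vectors $\bu\in\mathbb{R}^{GM}$ supported in $T$. Its residual is orthogonal to the columns of $\bF_g$ for every $g\in T$.

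\begin{definition}[Response norm and truncation]
The \emph{response norm} of $\bw\in\mathbb{R}^{GM}$ is given by
\[
\|\bw\|_R^2=\sum_{g=1}^G\|\bF_g\bw_g\|_2^2 .
\]
A \emph{truncation} of $\bw$ keeps $k$ blocks with the largest values of $\|\bF_g\bw_g\|_2$ and sets the others to zero.
\end{definition}

Any truncation $\bw'$ of $\bw$ satisfies
\begin{align}
\|\bw-\bw'\|_R^2\le\|\bw-\bu\|_R^2\qquad\text{for every block $k$-sparse }\bu.\label{eq.best}
\end{align}
Indeed, the left side is the sum of the $G-k$ smallest of the numbers $\|\bF_g\bw_g\|_2^2$, and at least $G-k$ of these numbers occur as terms on the right side.

\subsection{Block restricted isometry property}

\begin{definition}[\cite{EM09}]
The matrix $\bA$ has the \emph{block restricted isometry property} (BRIP) of order $2k$ if, for some $\delta\in[0,1)$,
\begin{align}
(1-\delta)\|\bv\|_2^2\le\|\bA\bv\|_2^2\le(1+\delta)\|\bv\|_2^2\qquad\text{for every block $2k$-sparse }\bv.\label{eq.brip}
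\end{align}
The least such $\delta$ is denoted by $\delta_{M,2k}$.
\end{definition}

We assume this property throughout, so $\fit(T)$ is unique when $|T|\le 2k$. Put
\[
\delta=\delta_{M,2k},\qquad \kappa=\frac{1+\delta}{1-\delta},\qquad \theta=\kappa^2(\kappa^2-1).
\]
Applying~\eqref{eq.brip} to one block at a time shows that $\|\bv\|_R^2$ also lies between $(1-\delta)\|\bv\|_2^2$ and $(1+\delta)\|\bv\|_2^2$. Hence
\begin{align}
\|\bA\bv\|_2^2\le\kappa\|\bv\|_R^2\le\kappa^2\|\bA\bv\|_2^2\qquad\text{for every block $2k$-sparse }\bv.\label{eq.equiv}
\end{align}

\section{GPSP and Main Results}\label{sec.main}

Algorithm~\ref{alg} restates GPSP in this notation. Ties may be broken arbitrarily. As is implicit in the theorems of~\cite{HLL24}, we let the algorithm run until its stopping test is met. This always happens, because the residual norm strictly decreases until then and there are finitely many index sets.

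\begin{algorithm}[h]
\caption{Group Projected Subspace Pursuit \cite{HKL23,HLL24}}\label{alg}
\begin{algorithmic}[1]
\State Let $T^0$ consist of $k$ indices with the largest $\|\bP_g\by\|_2$. Put $\bx^0=\fit(T^0)$ and $\br^0=\by-\bA\bx^0$.
\For{$l=1,2,\dots$}
\State Let $J^l$ consist of $k$ indices with the largest $\|\bP_g\br^{l-1}\|_2$. Put $\wT^l=T^{l-1}\cup J^l$. \Comment{Expanding}
\State Put $\bz^l=\fit(\wT^l)$.
\State Let $T^l$ consist of $k$ indices $g\in\wT^l$ with the largest $\|\bF_g\bz^l_g\|_2$. \Comment{Shrinking}
\State Put $\bx^l=\fit(T^l)$ and $\br^l=\by-\bA\bx^l$.
\State If $\|\br^l\|_2\ge\|\br^{l-1}\|_2$, stop and return $\widehat{\bc}=\bx^{l-1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Exact recovery}

The first result contains \cite[Theorem 1]{HLL24}, whose hypothesis is~\eqref{eq.C}.

\begin{theorem}\label{thm.main}
Let $\by=\bA\bc^*$ with $\bc^*$ block $k$-sparse. If $\theta<1$, then GPSP returns $\bc^*$ after finitely many iterations. In particular, it does so whenever
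\begin{align}
C_{M,k}:=\frac{\delta(1+\delta)(3-\delta)(1+2\delta-\delta^2)}{(1-\delta)^6}<1.\label{eq.C}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec.proof1}. The condition $\theta<1$ says that $\kappa^2$ is below the golden ratio $(1+\sqrt5)/2$, that is, $\delta<0.1197\ldots$.

\subsection{Recovery from perturbed measurements}

\begin{theorem}\label{thm.noise}
Let $\by=\bA\bc^*+\be$ with $\bc^*$ block $k$-sparse and $\be\in\mathbb{R}^N$. If $\delta\le0.1$, then the output of GPSP satisfies $\|\bc^*-\widehat{\bc}\|_2\le9\|\be\|_2$.
\end{theorem}

The proof is in Section~\ref{sec.proof2}. This improves \cite[Theorem 2]{HLL24}, which assumes $\delta<0.0916$ and has the factor $\frac{1+2\delta}{\delta(1-\delta)}>10$ in place of $9$.

\subsection{Proof of Theorem~\ref{thm.main}}\label{sec.proof1}

We use one estimate for each stage. Both hold for an arbitrary $\by$ and at every iteration $l\ge1$. The first says that the expanded pool supports a good sparse vector.

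\begin{theorem}[Expanding]\label{thm.expand}
For every block $k$-sparse $\bc^*$, there is a block $k$-sparse $\bv$ supported in $\wT^l$ such that
\[
\|\by-\bA\bv\|_2^2\le\|\by-\bA\bc^*\|_2^2+(\kappa^2-1)\|\bA(\bc^*-\bx^{l-1})\|_2^2 .
\]
\end{theorem}

See Appendix~\ref{app.expand} for the proof. The second says that shrinking does almost as well as any such vector.

\begin{theorem}[Shrinking]\label{thm.shrink}
For every block $k$-sparse $\bv$ supported in $\wT^l$, we have $\|\br^l\|_2^2\le\kappa^2\|\by-\bA\bv\|_2^2$.
\end{theorem}

See Appendix~\ref{app.shrink} for the proof. Together, the two estimates give
\begin{align}
\|\br^l\|_2^2\le\theta\,\|\bA(\bc^*-\bx^{l-1})\|_2^2+\kappa^2\|\by-\bA\bc^*\|_2^2.\label{eq.key}
\end{align}
For $\by=\bA\bc^*$, this reads $\|\br^l\|_2^2\le\theta\|\br^{l-1}\|_2^2$. If $\theta<1$, the stopping test can therefore be met only when $\br^{l-1}=\mathbf{0}$. Then $\bA(\bc^*-\widehat{\bc})=\mathbf{0}$, and~\eqref{eq.brip} gives $\widehat{\bc}=\bc^*$.

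It remains to see that~\eqref{eq.C} implies $\theta<1$. Both $C_{M,k}$ and $\theta$ increase with $\delta\in[0,1)$, since $\delta(3-\delta)$, $1+2\delta-\delta^2$ and $\kappa$ do. At $\delta=0.119$ their values are $C_{M,k}=1.004\ldots$ and $\theta=0.989\ldots$. So~\eqref{eq.C} forces $\delta<0.119$, and hence $\theta<1$. \qed

\subsection{Proof of Theorem~\ref{thm.noise}}\label{sec.proof2}

Here $\kappa^2\le121/81<3/2$, so $\theta<3/4$. Let GPSP stop at iteration $l$, and put $t=\|\bA(\bc^*-\widehat{\bc})\|_2$ and $\varepsilon=\|\be\|_2$. The triangle inequality, the stopping test and~\eqref{eq.key} give
\[
(t-\varepsilon)^2\le\|\br^{l-1}\|_2^2\le\|\br^l\|_2^2\le\tfrac34t^2+\tfrac32\varepsilon^2 .
\]
This rearranges to $(t-4\varepsilon)^2\le18\varepsilon^2$, so $t\le8.25\,\varepsilon$. By~\eqref{eq.brip}, $\|\bc^*-\widehat{\bc}\|_2\le t/\sqrt{0.9}\le9\varepsilon$. \qed

\section{Relations to Other Analyses}\label{sec.relations}

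\subsection{Missed coefficients vs.\ fitting error}

Table~\ref{tab} sets the two proofs side by side. The argument of~\cite{HLL24} splits each index set according to the true support, and it uses two lemmas of~\cite{KSHT13} on correlations and projections between disjoint sets of blocks. Here $\bc^*$ enters the estimates only as a competitor in~\eqref{eq.best}, so its support plays no role and neither lemma is needed.

\begin{table}[h]
\centering
\begin{tabular}{l|p{7.2cm}|p{4.2cm}}
\hline
\textbf{Step} & \textbf{Proof in \cite{HLL24}} & \textbf{This paper}\\\hline
Expanding & Decompose the residual; bound its correlations with false blocks from above and with missed true blocks from below (Appendix B there) & Complete a square\\\hline
Shrinking & Bound the least squares perturbation, then the true coefficients discarded (Appendix C there) & Pythagorean theorem\\\hline
Residuals & Compare residuals with missed coefficients in both directions (Appendix D there) & Not needed\\\hline
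Noise & Repeat the analysis with error terms (Appendices E and F there) & Already contained in~\eqref{eq.key}\\\hline
\end{tabular}
\caption{The steps of the two proofs.}\label{tab}
\end{table}

The longer argument does give more in one respect. Its intermediate estimate \cite[Theorem 5]{HLL24} contracts the residual norm by a factor $O(\delta)$ as $\delta\to0$, whereas our factor is $\sqrt\theta\sim2\sqrt\delta$. That rate is not part of the recovery theorem, and we do not reprove it.

\subsection{Hard thresholding vs.\ subspace pursuit}

The ingredients of our proof have precedents. The function $Q$ in Appendix~\ref{app.expand} is the usual surrogate for iterative hard thresholding~\cite{BD08}. The chain~\eqref{eq.chain} is the argument of Garg and Khandekar~\cite{GK09}, in the form of \cite[Lemma 3 and (25)]{Blu11}. For $M=1$, the fact that a thresholded gradient step from a least squares solution is supported in the expanded pool is implicit in \cite[Proposition 3 and (3)]{JTD11}. The principle that shrinking increases the objective only moderately is used in~\cite{JTK14}. Measuring a block by its response appears in~\cite{EV12}, and amounts to orthonormalizing each block.

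What we add is the way these are joined. In the response norm, the inclusion and exclusion criteria of GPSP both reduce to the truncation in~\eqref{eq.best}. Moreover, the shrinking stage is compared with the gradient step $\bv$ rather than with $\bc^*$. Since $\bv$ is supported in the pool, no estimate involves more than $2k$ blocks.

\section{Conclusion}\label{sec.conclusion}

One iteration of GPSP fits the data as well as one hard thresholded gradient step in the response norm, up to the factor $\kappa$. This gives inequality~\eqref{eq.key}, from which both main theorems of~\cite{HLL24} follow on slightly larger ranges of $\delta_{M,2k}$. We do not claim that these ranges are optimal.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm.expand}}\label{app.expand}

\begin{proof}
Write $\bx=\bx^{l-1}$ and $\br=\br^{l-1}$. Define $\bw$ by $\bw_g=\bx_g+\kappa^{-1}\bF_g^\dagger\br$, so that
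\[
\bF_g\bw_g=\bF_g\bx_g+\kappa^{-1}\bP_g\br .
\]
At most one of the two terms is non-zero, since $\bP_g\br=\mathbf{0}$ for $g\in T^{l-1}$ and $\bx_g=\mathbf{0}$ otherwise. For $j\in J^l$ and $g\notin\wT^l$, the choice of $J^l$ thus gives
\[
\|\bF_j\bw_j\|_2\ge\kappa^{-1}\|\bP_j\br\|_2\ge\kappa^{-1}\|\bP_g\br\|_2=\|\bF_g\bw_g\|_2 .
\]
As $J^l\subseteq\wT^l$ has $k$ elements, $\bw$ has a truncation $\bv$ supported in $\wT^l$.

For $\bu\in\mathbb{R}^{GM}$, completing the square in each block gives
\begin{align*}
Q(\bu):={}&\|\by-\bA\bu\|_2^2+\kappa\|\bu-\bx\|_R^2-\|\bA(\bu-\bx)\|_2^2\\
={}&\|\br\|_2^2-2\sum_g\langle\bP_g\br,\bF_g(\bu_g-\bx_g)\rangle+\kappa\|\bu-\bx\|_R^2
=\kappa\|\bu-\bw\|_R^2+\text{const},
\end{align*}
where the constant does not depend on $\bu$. Hence $Q(\bv)\le Q(\bc^*)$ by~\eqref{eq.best}. Applying~\eqref{eq.equiv} to the block $2k$-sparse vectors $\bv-\bx$ and $\bc^*-\bx$, we conclude that
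\begin{equation}
\|\by-\bA\bv\|_2^2\le Q(\bv)\le Q(\bc^*)\le\|\by-\bA\bc^*\|_2^2+(\kappa^2-1)\|\bA(\bc^*-\bx)\|_2^2.\label{eq.chain}
\end{equation}
\end{proof}

\section{Proof of Theorem~\ref{thm.shrink}}\label{app.shrink}

\begin{proof}
Write $\bz=\bz^l$, and let $\bz'$ keep only its blocks in $T^l$. Since $\bz$ is supported in $\wT^l$, the vector $\bz'$ is a truncation of $\bz$. Both $\bz-\bz'$ and $\bz-\bv$ are supported in $\wT^l$, which has at most $2k$ elements. By~\eqref{eq.equiv} and~\eqref{eq.best},
\[
\|\bA(\bz-\bz')\|_2^2\le\kappa\|\bz-\bz'\|_R^2\le\kappa\|\bz-\bv\|_R^2\le\kappa^2\|\bA(\bz-\bv)\|_2^2 .
\]
The residual $\by-\bA\bz$ is orthogonal to $\bA(\bz-\bz')$ and to $\bA(\bz-\bv)$. Since $\bx^l=\fit(T^l)$ and $\kappa\ge1$,
\begin{align*}
\|\br^l\|_2^2\le\|\by-\bA\bz'\|_2^2&=\|\by-\bA\bz\|_2^2+\|\bA(\bz-\bz')\|_2^2\\
&\le\kappa^2\left(\|\by-\bA\bz\|_2^2+\|\bA(\bz-\bv)\|_2^2\right)=\kappa^2\|\by-\bA\bv\|_2^2 .\qedhere
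\end{align*}
\end{proof}

\end{document}
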